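# The size and topology of the set of geometric medians on spheres

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The geometric median of non-collinear data on the unit sphere is unique when the data lie in a convex set $U$ of diameter less than $\pi/2$. In this paper we study what survives for larger convex sets, with bounds independent of the dimension of the sphere. We show that the largest possible Hausdorff dimension of the set of medians, over probability measures on convex subsets of diameter at most $D<\pi$ in round spheres, is $1/(2(\pi-D))+O(1)$. We also show that $\pi/2$ is the first of an infinite sequence of sharp constants, $D_j=\pi-\arcsin(1/(2j+1))$. Below $D_j$, the nonempty sublevel sets in $U$ of the sum-of-distances function have no reduced cohomology in degrees $j$ and higher. Above $D_j$, this fails for a finite weighted data set on a sphere of high dimension. Finally, we show that none of this extends to a general upper curvature bound. Every nonempty compact subset of a Euclidean space is homeomorphic to the set of medians of finitely many points in a convex set of diameter $\pi/2$, on a high-dimensional sphere whose curvature is arbitrarily close to 1.

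## Introduction

Fletcher et al. (2009) introduced the geometric median as a robust center for manifold-valued data. Their uniqueness theorem concerns data that lie in a convex set $U$ and not on one geodesic. When the sectional curvature is at most $\Delta>0$, it requires
$$\operatorname{diam}(U)<\pi/(2\sqrt\Delta).\tag{1}$$
This makes the distance to each data point convex on $U$. On the unit sphere, however, convex sets can have any diameter below $\pi$. Once the diameter exceeds $\pi/2$, a distance function can be concave in all directions but one, and the convexity argument gives no information.

In this paper we ask how large and how complicated the set of medians can then be. On round spheres the answer is governed by the constants
$$D_j=\pi-\arcsin\frac1{2j+1},\qquad j=0,1,2,\dots,\tag{2}$$
which are approximately $90^\circ$, $160.5^\circ$, $168.5^\circ$, $171.8^\circ$, and so on. Our results are the following.

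i) If $\operatorname{diam}(U)<D_j$, the nonempty sublevel sets in $U$ of the sum-of-distances function, including the set of medians, have no reduced Čech cohomology in degrees $\ge j$. For $j\ge1$, the set of medians also has Hausdorff dimension at most $j$ (Theorem 2).

ii) For the statement about sublevel sets, every $D_j$ is the best constant valid in all dimensions (Theorem 3).

iii) The dimension bound is sharp up to an additive constant, for probability measures on spheres of high dimension (Theorem 4 and Corollary 1).

iv) If the curvature may vary, and Eq. (1) is relaxed by any factor greater than 1, the set of medians can be homeomorphic to any nonempty compact subset of a Euclidean space (Theorem 5).

Thus the medians on a round sphere form a set of dimension at most one until the diameter reaches $160.5^\circ$. On nearly round spheres they can already form a set of any dimension at $90^\circ$.

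## Background

### Convex sets and distances on the sphere

A set is *convex* if any two of its points have a unique shortest geodesic between them and this geodesic stays in the set. Until the Nearly round spheres section, $U$ is a compact convex subset of the unit sphere $S^N\subset\mathbb R^{N+1}$, with $N\ge2$. The cone over $U$ is closed and convex and contains no line. Hence there is a unit vector $c$ with $\langle c,p\rangle>0$ for all $p\in U$. By the *diameter* of a cone we mean the largest angle between its nonzero vectors.

For a Borel probability measure $\mu$ on $U$, let
$$f(x)=\int d(x,p)\,d\mu(p),\qquad S_t=\{x\in U:f(x)\le t\}.$$
The *geometric medians* are the minimizers of $f$ on $S^N$. In the examples we leave the total mass unnormalized, since this only rescales $f$.

Every median lies in $U$ (see Aly et al. (1979) and Drezner (1981) for $S^2$). Indeed, if $x\notin U$, a hyperplane through the origin strictly separates $x$ from $U$, and the mirror image of $x$ is closer to every point of $U$. So the set of medians is the smallest nonempty $S_t$.

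Fix $m\in S^N$, and write a point $p\ne\pm m$ as $p=\cos r\,m+\sin r\,u$, where $r=d(m,p)$ and $u\perp m$ is a unit vector. At $m$, the function $d(\cdot,p)$ has gradient $-u$ and Hessian $v\mapsto\cot r\,(|v|^2-\langle u,v\rangle^2)$. We call $m\in U$ *stationary* if $\mu(\{m\})=0$ and $\int u\,d\mu=0$. By dominated convergence, every median is either stationary or an atom of $\mu$. At a stationary point we set
$$Q_m(v)=\int\cot r\,\big(|v|^2-\langle u,v\rangle^2\big)\,d\mu\in(-\infty,\infty].\tag{3}$$
This is the Hessian of $f$ when $\mu$ has finite support or a smooth density.

### Uniqueness and non-uniqueness of medians

Convexity of the spherical location problem for concentrated data goes back to Drezner and Wesolowsky (1978). Yang (2010) and Afsari (2011) prove uniqueness for non-collinear measures in balls of radius below $\pi/(4\sqrt\Delta)$, under convexity or injectivity radius assumptions. Yang (2011) shows that generic samples on a compact manifold have a unique median, which does not limit the set of medians of a given measure.

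More is known about degeneracy of the Fréchet mean. Eltzner (2022) and Pal (2026) study supports on spheres that allow its Hessian to degenerate, and Huckemann and Lytchak (2026) show that measures with non-unique means are dense on closed manifolds. Schötz (2026) uses high-dimensional spherical orthants to rule out variance inequalities that depend only on a diameter $\ge\pi/2$. Our Theorem 5 starts from the same orthants. We know of no earlier dimension-independent bound on the dimension or cohomology of the set of medians for diameters above $\pi/2$.

Two further ideas are borrowed. Cohen et al. (2016) exploit the fact that, in the Euclidean median problem, the Hessian is close to a multiple of the identity in all but one direction. Our trace estimate is a signed version of that observation. The passage from an index bound to vanishing cohomology is the method of Andreotti and Frankel (1959).

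## The set of geometric medians

The Hessian can fail to be positive in many directions only if the data far from $m$ almost cancel the data near $m$. We show that the two groups then have almost antipodal weighted centers, both of which lie in $U$.

**Theorem 1.** Let $j\ge1$, let $\operatorname{diam}(U)<D_j$, and let $m$ be stationary. Then $T_mS^N$ has a subspace of codimension at most $j$ on which $Q_m(v)>0$ for all $v\neq0$.

**Proof.** Let
$$A=\int_{r\le\pi/2}\cot r\,d\mu,\qquad B=\int_{r>\pi/2}|\cot r|\,d\mu<\infty.$$
Suppose first that $A=\infty$. For linearly independent unit vectors $v,v'$, the quantity $2-\langle u,v\rangle^2-\langle u,v'\rangle^2$ has a positive lower bound over unit vectors $u$. Hence $Q_m(v)+Q_m(v')=\infty$. So $Q_m$ is infinite off a single line, and the claim follows.

Now let $A<\infty$, so that $Q_m$ is a quadratic form. If the claim fails, then $Q_m\le0$ on a subspace $V$ of dimension $j+1$. Write $u_V$ for the projection of $u$ onto $V$. Taking the trace over $V$ gives
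$$0\ge\int\cot r\,(j+1-|u_V|^2)\,d\mu\ge jA-(j+1)B.\tag{4}$$
Put $y=\int_{r\le\pi/2}u\,d\mu$. By stationarity,
$$P=\int_{r\le\pi/2}\frac{p}{\sin r}\,d\mu=Am+y,\qquad P'=\int_{r>\pi/2}\frac{p}{\sin r}\,d\mu=-Bm-y.$$
Both vectors lie in the cone over $U$. Since $(A-B)\langle c,m\rangle=\langle c,P+P'\rangle>0$, we have $A>B$, and then Eq. (4) gives $B>0$. The angle between $P$ and $P'$ is $\pi-\psi$, where $0\le\psi<\pi/2$ and
$$\tan\psi=\frac{(A-B)|y|}{AB+|y|^2}\le\frac{A-B}{2\sqrt{AB}}.$$
Equivalently,
$$\sin\psi\le\frac{A-B}{A+B},\qquad\text{with equality when }|y|^2=AB.\tag{5}$$
By Eq. (4), the right side is at most $1/(2j+1)$. Therefore $\operatorname{diam}(U)\ge D_j$, a contradiction. ∎

### Dimension and topology

We write $H^i$ for Čech cohomology with integer coefficients and $\tilde H^i$ for its reduced version.

**Theorem 2.** Let $\operatorname{diam}(U)<D_j$.

(a) If $j\ge1$, the set of geometric medians has Hausdorff dimension at most $j$.

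(b) If $j\ge0$ and $S_t$ is nonempty, then $\tilde H^i(S_t)=0$ for all $i\ge j$.

**Proof.** (a) There are only countably many atoms, so it suffices to treat the set $\mathcal C$ of stationary points. Let $m\in\mathcal C$, and let $m_i\to m$ with $m_i\in\mathcal C\setminus\{m\}$. Let $\gamma_i:[0,t_i]\to U$ be the unit speed geodesic from $m$ to $m_i$, and suppose that $\gamma_i'(0)\to v$.

For $p$ outside the null set $\{m,m_1,m_2,\dots\}$, put $h_i(t)=d(\gamma_i(t),p)$ and consider
$$\big(h_i'(t_i)-h_i'(0)\big)/t_i.$$
These quotients have $\mu$-integral zero, because both endpoints are stationary. They are bounded below by $-|\cot D_j|$: this follows from the Hessian formula if $p$ is not on $\gamma_i$, and from convexity of $h_i$ if it is. They converge pointwise to the integrand of Eq. (3). Fatou's lemma gives $Q_m(v)\le0$. Hence no limit of secant directions of $\mathcal C$ at $m$ lies in the subspace given by Theorem 1.

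We finish with a standard covering argument, in a chart containing $U$. By compactness of the set of limiting directions, each $m\in\mathcal C$ has a rational linear map $L:\mathbb R^N\to\mathbb R^j$ and an integer $n$ such that
$$|L(m'-m)|\ge|m'-m|/n\qquad\text{for all }m'\in\mathcal C\text{ with }|m'-m|<1/n.$$
Split the points with a given pair $(L,n)$ into countably many pieces of diameter less than $1/n$. On each piece $L$ has a Lipschitz inverse. Thus $\mathcal C$ is a countable union of Lipschitz images of subsets of $\mathbb R^j$.

(b) For $j=0$, the function $f$ is convex on $U$, so $S_t$ is convex. Let $j\ge1$. Central projection identifies the hemisphere $\{\langle c,x\rangle>0\}$ with $\mathbb R^N$, and its geodesics with lines. Let $U_\varepsilon$ be the closed Euclidean $\varepsilon$-neighborhood of $U$. It is convex, and for small $\varepsilon$ its spherical diameter is less than $D_j$.

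Convolving $\mu$ with a smooth rotation-invariant kernel of small support gives a smooth density supported in $U_\varepsilon$. Its sum-of-distances function $f_\varepsilon$ is smooth and tends uniformly to $f$ as $\varepsilon\to0$.

Let $b\ge0$ be a smooth, proper, convex function on $\mathbb R^N$ with zero set $U_\varepsilon$. For instance, mollify $(\operatorname{dist}(\cdot,U)-2\varepsilon)_+$ with a kernel that is positive exactly on the open $\varepsilon$-ball. Set $g=f_\varepsilon+\lambda b$, where $\lambda>0$.

If $x\notin U_\varepsilon$ and $p\in U_\varepsilon$, convexity shows that $b$ has negative derivative at $x$ in the direction $u$ of $p$. Since $\nabla f_\varepsilon$ is an average of the vectors $-u$, we get $\langle\nabla b,\nabla f_\varepsilon\rangle>0$ at $x$. So all critical points of $g$ lie in $U_\varepsilon$. There $\nabla b=0$ and the Hessian of $b$ is nonnegative. By Theorem 1, the Hessian of $g$ has at least $N-j$ positive eigenvalues at each critical point.

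This property persists under $C^2$-small perturbations supported in a fixed compact neighborhood of $U_\varepsilon$. Hence $g$ is a uniform limit of proper Morse functions $\tilde g$ whose indices are all at most $j$. Let $G=\{\tilde g\le s\}$ be nonempty, with $s$ a regular value. Up to homotopy, $\mathbb R^N$ is obtained from $G$ by attaching cells of dimension at most $j$ (Milnor, 1963, §3). Therefore
$$\tilde H^i(G)\cong H^{i+1}(\mathbb R^N,G)=0\qquad\text{for }i\ge j.\tag{6}$$

Now let $O$ be an open neighborhood of $S_t$. Choose $\eta>0$ with $f>t+4\eta$ on $U\setminus O$. Choose $\varepsilon$ so that $f_\varepsilon<t+\eta$ on $S_t$ and $f_\varepsilon>t+3\eta$ on $U_\varepsilon\setminus O$. The closed set $\{f_\varepsilon\le t+3\eta\}\setminus O$ misses $U_\varepsilon$, so $b$ has a positive lower bound on it. For large $\lambda$ we thus have $g>t+3\eta$ outside $O$. Taking $\tilde g$ near $g$ and $s$ near $t+2\eta$ gives $S_t\subset\operatorname{int}G\subset G\subset O$.

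The Čech cohomology of a compact subset of $\mathbb R^N$ is the direct limit of that of its neighborhoods (Spanier, 1966, Chapter 6). So Eq. (6) proves (b). ∎

## Examples

In this section we give three constructions that limit any improvement of Theorem 2. The first two use the following device. Let $q\ne0$ be a vector in a Euclidean space $E$. Let $z_1,\dots,z_n$ be the unit vertices of a regular simplex centered at the origin of $Z=\mathbb R^{n-1}$. For $R>0$, put
$$Y_l=q+Rz_l\in E\oplus Z,\qquad \rho=|Y_l|=\sqrt{|q|^2+R^2}.\tag{7}$$
If $R$ is large and $n$ is much larger, the points $Y_l/\rho$ contribute an almost linear term to $f$. They also enlarge the diameter by hardly more than $q$ alone would. The precise estimates are Lemmas 1 and 2 in the Appendix.

### Saddle points

**Theorem 3.** Let $j\ge0$ and $D_j<D<\pi$. On some $S^N$ there is a finite weighted data set, with convex hull $U$ of diameter less than $D$, such that $f$ has a nondegenerate critical point of index $j+1$ in $U$, and $\tilde H^j(S_t)\ne0$ for some nonempty $S_t$.

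**Proof.** We may assume that $D<D_{j+1}$. Let $k=j+1$. Choose $B\in(k-1,k)$ so close to $k-1$ that $\delta=\arcsin\frac{k-B}{k+B}$ satisfies $\pi-\delta<D$. Let $m,v_1,\dots,v_k$ be an orthonormal basis of $E$, and set
$$X_i=m+\sqrt B\,v_i,\qquad y=\sqrt B\sum_i v_i,\qquad q=-Bm-y.$$
The average of the $X_i$ is $\bar X=(km+y)/k$. Since $|y|^2=kB$, the equality case of Eq. (5) shows that $\bar X$ and $q$ make the angle $\pi-\delta$.

Write $X_i=|\bar X|(e_1+T_i)$, where $e_1=\bar X/|\bar X|$. Each $T_i$ is orthogonal to the plane $\Pi$ spanned by $m$ and $y$. Since $\langle X_i,X_l\rangle>0$, we have $\langle T,T'\rangle>-1$ for all $T,T'$ in the convex hull of the $T_i$. By Lemma 1, the cone generated by $q$ and the $X_i$ has diameter $\pi-\delta$.

Give each $X_i/|X_i|$ the weight $\sqrt B$, and each $Y_l/\rho$ the weight $\sqrt{kB+R^2}/n$. At $m$, the weighted unit directions sum to
$$y+\frac1n\sum_l(Rz_l-y)=0,$$
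so $m$ is stationary. The weight times $\cot r$ equals $1$ for each $X_i$ and $-B/n$ for each $Y_l$. For $v\in V=\operatorname{span}(v_1,\dots,v_k)$ and $z\in Z$, Eq. (3) becomes
$$Q_m(v+z)=(k-1-B)|v|^2+(k-B)|z|^2+B\,\frac{\langle y,v\rangle^2+R^2|z|^2/(n-1)}{kB+R^2}.$$
Fix $R$ so large that this form is negative definite on $V$. It is positive definite on $Z$, so $m$ is nondegenerate of index $k$. By Lemma 2(a), we can then fix $n$ so large that $\operatorname{diam}(U)<D$. The data span $E\oplus Z$, and $(k-B)m=\sum_iX_i+\frac1n\sum_lY_l$. Hence $m$ is an interior point of $U$.

Put $s=f(m)$. Take Morse coordinates $(a,a')$ on a ball of radius $3\sigma$ inside $U$, with $a\in\mathbb R^k$ and $f=s-|a|^2+|a'|^2$. Let $t=s-2\sigma^2$.

Regard $S^k$ as the disc $\{|a|\le\sigma\}$ with its boundary collapsed to a base point. Map $S_s$ to $S^k$ by sending $(a,a')$ to $a$ when $|a|\le\sigma$, and all other points to the base point. The map is continuous because $|a'|\le|a|$ on the part of $S_s$ in the chart. It sends $S_t$ to the base point. It has degree one on the disc $\{a'=0,\ |a|\le2\sigma\}$, whose boundary lies in $S_t$. Hence $H^k(S_s,S_t)\ne0$.

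Since $\operatorname{diam}(U)<D_k$, Theorem 2(b) gives $H^k(S_s)=0$. The exact sequence of the pair now shows that $\tilde H^{k-1}(S_t)\neq0$. ∎

### Manifolds of medians

To produce many global minimizers, we use a measure with rotational symmetry whose medians break that symmetry. The difficulty is to keep the diameter of its convex hull small enough. We do this by lifting a round sphere of data with the quadratic map $\theta\mapsto\theta\theta^T$.

**Theorem 4.** Let $j\ge1$ and $\pi-\arctan\frac1{2j+4}<D<\pi$. On some $S^N$ there is a probability measure, supported in a convex set of diameter less than $D$, whose set of geometric medians contains a closed submanifold of dimension at least $j$.

**Proof.** Let $k=j+1\ge2$, $\Lambda=2k+2$ and $\delta=\arctan(1/\Lambda)$. Let
$$E=\Pi\oplus\mathbb R^k\oplus\mathrm{Sym}_0(k).$$
Here $\Pi$ is a plane with orthonormal basis $e_1,e_2$, and $\mathrm{Sym}_0(k)$ is the space of traceless symmetric matrices with the Frobenius inner product. For $\theta\in S^{k-1}$, set
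$$T(\theta)=\big(\sqrt k\,\theta,\ \theta\theta^T-I/k\big),\qquad X(\theta)=e_1+T(\theta),\qquad q=-\Lambda e_1+e_2.$$
Every $X(\theta)$ has length $L$, where $L^2=k+2-1/k$. The angle between $q$ and $e_1$ is $\pi-\delta$.

*The diameter.* We check the hypothesis of Lemma 1 for the convex hull of the $T(\theta)$. Let $T=(H,\Sigma)$ and $T'=(H',\Sigma')$ belong to this hull, and let $\omega\in\mathbb R^k$ be a unit vector. Then
$$|H|\le\sqrt k,\qquad k\,\omega^T\Sigma\,\omega\ge\langle H,\omega\rangle^2-1,\qquad\langle\Sigma,\Sigma'\rangle\ge-1/k.\tag{8}$$
The second inequality is Jensen's. The third holds because $\Sigma+I/k$ and $\Sigma'+I/k$ are positive semidefinite.

Put $\ell=|T|$, $\ell'=|T'|$ and $G=-\langle T,T'\rangle$, and suppose that $G>\ell\ell'\cos\delta$. We must show that $G\le1+\cos\delta$. If $\langle H,H'\rangle\ge0$, then $G\le1/k$ and we are done. Otherwise set $\omega=H/|H|$, $a=|H|$ and $a'=-\langle H',\omega\rangle$. Then $0<a,a'\le\sqrt k$ and $G\le aa'+1/k$.

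The angle between $T$ and $-T'$ is less than $\delta$, so $|T/\ell+T'/\ell'|<\delta$. Its two components, together with Eq. (8), give
$$\Big|\frac a\ell-\frac{a'}{\ell'}\Big|\le\delta,\qquad\frac{a^2-1}{\ell}+\frac{a'^2-1}{\ell'}\le k\delta.$$
Consequently
$$(aa'-1)\Big(\frac1\ell+\frac1{\ell'}\Big)=\frac{a^2-1}{\ell}+\frac{a'^2-1}{\ell'}-(a-a')\Big(\frac a\ell-\frac{a'}{\ell'}\Big)\le(k+\sqrt k)\,\delta.$$
We have $(k+\sqrt k)\delta<(k+\sqrt k)/(2k+2)<0.61$ and $\cos\delta\ge6/\sqrt{37}>0.98$. Using $1/\ell+1/\ell'\ge2/\sqrt{\ell\ell'}$, we obtain
$$G\le1+\frac1k+0.305\sqrt{\ell\ell'}\le1.5+0.31\sqrt G.$$
This forces $\sqrt G<1.4$, so $G<1.96<1+\cos\delta$. By Lemma 1, the cone generated by $q$ and the $X(\theta)$ has diameter $\pi-\delta<D$.

*The limiting objective.* Let $W=(\Lambda+1)\sqrt{L^2-1/2}$, and let $d\theta$ be the uniform probability measure on $S^{k-1}$. For unit vectors $x\in E\oplus Z$, define
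$$F(x)=-W\int\arcsin\frac{\langle x,X(\theta)\rangle}{L}\,d\theta-\langle x,q\rangle.$$
If $x\in\Pi\oplus Z$ and $\xi=\langle x,e_1\rangle$, then
$$F(x)\ge h(\xi)=-W\arcsin(\xi/L)+\Lambda\xi-\sqrt{1-\xi^2}.$$
The choice of $W$ gives $h'(1/\sqrt2)=0$. Also,
$$h''(\xi)=(1-\xi^2)^{-3/2}-W\xi\,(L^2-\xi^2)^{-3/2}.$$
This is positive on $(-1,1)$, because $\xi(1-\xi^2)^{3/2}\le3\sqrt3/16$ and, for $k\ge2$,
$$\frac{W}{(L^2-1)^{3/2}}=\frac{2k+3}{k+1-1/k}\sqrt{\frac{L^2-1/2}{L^2-1}}\le\frac{14}{5}\sqrt{\frac65}<\frac{16}{3\sqrt3}.$$
Therefore $m=(e_1+e_2)/\sqrt2$ minimizes $F$ among the unit vectors of $\Pi\oplus Z$.

Now take a unit vector $v\in\mathbb R^k$ and let $x(s)=e_1/\sqrt2+\sqrt{1/2-s^2}\,e_2+sv$. The variable $\sqrt k\langle v,\theta\rangle$ is symmetric and has variance 1. Taylor expansion gives
$$F(x(s))-F(m)=\frac{s^2}{\sqrt2}\Big(1-\frac{2k+3}{2k+3-2/k}\Big)+O(s^4).$$
The coefficient of $s^2$ is negative. So there are a unit vector $x^*\in E$ and a number $\eta>0$, both independent of $n$, with $F(x^*)=F(m)-3\eta$.

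*The measure.* Spread mass $W$ over the points $X(\theta)/L$ according to $d\theta$, and put mass $\rho/n$ at each $Y_l/\rho$. By Lemma 2, we can choose $R$ and then $n$ so that the convex hull of the support has diameter less than $D$, and $f-F$ is within $\eta$ of a constant on the whole sphere. Then $f(x^*)<f(x)$ for every unit vector $x\in\Pi\oplus Z$. Hence every median has a nonzero component in $\mathbb R^k$ or in $\mathrm{Sym}_0(k)$.

Let $O(k)$ act in the usual way on $\mathbb R^k$, by conjugation on $\mathrm{Sym}_0(k)$, and trivially on $\Pi\oplus Z$. This action preserves the measure, so the orbit of a median is a closed submanifold consisting of medians. If the vector component is nonzero, the orbit maps onto $S^{k-1}$. Otherwise, taking the top eigenspace of the matrix component maps the orbit onto a Grassmannian of dimension $i(k-i)$, with $0<i<k$. In both cases the orbit has dimension at least $k-1=j$. ∎

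**Corollary 1.** For $0<\delta\le\pi/2$, let $\kappa(\delta)$ be the supremum of the Hausdorff dimension of the set of medians, over all $N$ and all probability measures on convex subsets of $S^N$ of diameter at most $\pi-\delta$. Then
$$\frac{\cot\delta}{2}-3\le\kappa(\delta)\le\frac1{2\sin\delta}+\frac12.$$
In particular, $\kappa(\delta)=1/(2\delta)+O(1)$.

**Proof.** For the upper bound, apply Theorem 2(a) with the least integer $j$ such that $2j+1>1/\sin\delta$. For the lower bound, take the greatest integer $j$ with $2j+4<\cot\delta$, so that $j\ge\frac12\cot\delta-3$. If $j\ge1$, apply Theorem 4. Otherwise the bound is trivial. ∎

### Nearly round spheres

Eq. (1) uses only an upper bound on curvature, so one might expect Theorem 2 to extend to variable curvature by comparison. Our last example shows that it does not.

**Theorem 5.** Let $K\subset S^k$ be nonempty and compact, and let $0<\varepsilon\le1/2$. For some $n$ there are a smooth metric on $S^{n+k}$ with sectional curvatures in $(1-\varepsilon,1+\varepsilon)$, a convex set $U$ of diameter $\pi/2$, and $n$ equally weighted points of $U$ whose set of geometric medians is homeomorphic to $K$ and disjoint from $U$.

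**Proof.** Write points of the sphere as $(y,v)\in\mathbb R^n\times\mathbb R^{k+1}$, and let $g_0$ be the round metric. The data are the standard basis vectors $e_1,\dots,e_n$ of $\mathbb R^n$, and $U=\{v=0,\ y_i\ge0\text{ for all }i\}$.

We use Klingenberg's estimate: a compact simply connected manifold with sectional curvatures in $(\Delta/4,\Delta]$ has injectivity radius at least $\pi/\sqrt\Delta$ (Cheeger and Ebin, 1975, Chapter 5). Under the stated curvature bounds, the injectivity radius therefore exceeds $\pi/2$. If the equator $\{v=0\}$ is totally geodesic and carries its round metric, it follows that $U$ is convex with diameter $\pi/2$. This will hold for both metrics below, because their conformal factors equal 1 to first order along the equator.

*Moving the medians off the equator.* Let $g_1=e^{-2\eta|v|^2}g_0$, with distance $d_1$ and objective $f_1$. The gradient and Hessian of $|v|^2$ on the round sphere are bounded independently of $n$. By the formula for curvature under a conformal change, we can fix $\eta>0$ so that $g_1$ satisfies the curvature bounds for every $n$.

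If $d_1((y,0),e_i)<\pi/2$, the shortest geodesic between these points is unique. It is then fixed by the isometry $v\mapsto-v$, so it lies in the equator. Therefore, in all cases,
$$d_1((y,0),e_i)\ge\min(\pi/2,\arccos y_i)\ge\frac\pi2(1-|y_i|).$$
Averaging gives $f_1\ge\frac\pi2(1-n^{-1/2})$ on the equator. On the other hand, for $|v|=1$, the quarter circles from $(0,v)$ to the data give
$$f_1(0,v)\le\int_0^{\pi/2}e^{-\eta\sin^2t}\,dt<\frac\pi2.$$
Fix $n\ge5$ so large that no $g_1$-median lies on the equator. Choose a median $x_0=(y_0,\sigma\omega_0)$, with $\sigma>0$ and $|\omega_0|=1$. By rotational symmetry in $v$, every point of $K'=\{y_0\}\times\sigma K$ is a $g_1$-median.

*Removing the other medians.* The map $\phi(y,v)=(y,|v|\omega_0)$ does not increase $g_1$-lengths, and by symmetry it preserves the distance to each $e_i$. So it takes shortest geodesics ending at $e_i$ to shortest geodesics. Choose shortest geodesics $\gamma_i$ from $x_0$ to $e_i$ in the image of $\phi$, and let $\Gamma_0$ be their union. Define the closed set
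$$\Gamma=\{(y,t\omega):t\ge0,\ (y,t\omega_0)\in\Gamma_0,\ \omega\in K\}\cup\{v=0\}.$$
Let $\chi\ge0$ be a smooth function with zero set $\Gamma$. Set $g_2=e^{2\eta'\chi}g_1$, with $\eta'>0$ small enough to preserve the curvature bounds. Its objective satisfies $f_2\ge f_1$, with equality on $K'$. So the two minimum values agree, and all points of $K'$ are $g_2$-medians.

Conversely, let $x$ be a $g_2$-median. Then $x$ is a $g_1$-median, so it is off the equator, and its distance to each $e_i$ is the same in both metrics. A $g_2$-shortest geodesic from $x$ to $e_i$ must therefore be $g_1$-shortest and lie in $\Gamma$. Applying $\phi$, we obtain $g_1$-shortest geodesics from $\phi(x)$ to all the $e_i$, each with an initial arc in $\Gamma_0$.

Suppose that $\phi(x)\ne x_0$. Then $\phi(x)$ is an interior point of each $\gamma_i$ that contains it. Shortest geodesics from $x_0$ with a common interior point coincide near that point. So $\Gamma_0$ is a single arc near $\phi(x)$, and the $n\ge5$ geodesics leave $\phi(x)$ in at most two directions. Three data points then lie on one shortest geodesic. This is impossible, since their mutual distances all equal $\pi/2$.

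Hence $\phi(x)=x_0$. Since $x\in\Gamma$, this gives $x\in K'$. The set of $g_2$-medians is exactly $K'$. ∎

With $\Delta=1+\varepsilon$, the diameter in Theorem 5 exceeds the bound in Eq. (1) only by the factor $\sqrt{1+\varepsilon}$.

## Conclusion and discussion

On round spheres, the diameter bound of Fletcher et al. (2009) is the first member of the sequence in Eq. (2). Each later member is the exact diameter beyond which a new degree of cohomology can appear in the sublevel sets. The largest dimension of the set of medians grows as $1/(2(\pi-D))$. Under an upper curvature bound alone, no relaxation of the constant in Eq. (1) gives a dimension-independent restriction on the topology of that set.

Some questions remain. The exactness of $D_j$ is proved for sublevel sets. For the set of medians itself, the two bounds in Corollary 1 differ by at most 4, and the measures that give the lower bound are not finitely supported. All our examples use spheres of high dimension, so better constants may hold in a fixed dimension. It would also be useful to find the corresponding thresholds for Kendall's shape spaces, where the curvature is not constant.

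## Appendix

Here we prove the two estimates used in the Examples section.

**Lemma 1.** Let $\Pi$ be a plane in a Euclidean space, and let $0<\delta\le\pi/2$. Let $e_1\in\Pi$ be a unit vector, and let $q\in\Pi\setminus\{0\}$ make the angle $\pi-\delta$ with $e_1$. Let $\mathcal T\subset\Pi^\perp$ be nonempty, compact and convex. Suppose that for all $T,T'\in\mathcal T$,
$$-\langle T,T'\rangle>|T||T'|\cos\delta\quad\Longrightarrow\quad-\langle T,T'\rangle\le1+\cos\delta.$$
Then the convex cone generated by $q$ and $e_1+\mathcal T$ has diameter at most $\pi-\delta$, with equality if $0\in\mathcal T$.

**Proof.** For all $T,T'\in\mathcal T$ we have
$$\langle T,T'\rangle+|T||T'|\cos\delta\ge-\sin^2\delta.\tag{9}$$
Indeed, if the left side is negative, the hypothesis applies, and the left side is at least $(1-\cos\delta)\langle T,T'\rangle\ge-(1-\cos\delta)(1+\cos\delta)$.

An element of the cone has the form $x=w+sT$, where $w=se_1+tq$ and $s,t\ge0$. The component of $w$ along $q$ lies in $[-|w|\cos\delta,\,|w|]$. Its component perpendicular to $q$ is $s\sin\delta$, always on the same side. For two such elements it follows that
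$$\langle w,w'\rangle\ge ss'\sin^2\delta-|w||w'|\cos\delta.$$
Adding $ss'$ times Eq. (9) and using the Cauchy–Schwarz inequality gives
$$\langle x,x'\rangle\ge-\big(|w||w'|+ss'|T||T'|\big)\cos\delta\ge-|x||x'|\cos\delta.$$
If $0\in\mathcal T$, the bound is attained by $e_1$ and $q$. ∎

**Lemma 2.** Let $C\subset E$ be a convex cone of diameter at most $\pi-\delta$, where $0<\delta\le\pi/2$. Let $q\in C\setminus\{0\}$, and define $Y_l$ and $\rho$ by Eq. (7).

(a) For fixed $R$, the convex cone generated by $C$ and the $Y_l$ has diameter at most $\pi-\delta+o(1)$ as $n\to\infty$.

(b) For every unit vector $x\in E\oplus Z$,
$$\Big|\frac\rho n\sum_ld(x,Y_l/\rho)-\frac{\pi\rho}2+\langle x,q\rangle\Big|\le\frac{|q|^2}{R}+\frac{R}{n-1}.$$

**Proof.** The simplex satisfies $\sum_lz_l=0$ and $\langle z_l,z_{l'}\rangle\ge-1/(n-1)$. Also, $\frac1n\sum_l\langle z,z_l\rangle^2=|z|^2/(n-1)$ for $z\in Z$.

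(a) An element of the new cone has the form $x=a+R\sum_lt_lz_l$. Here $t_l\ge0$ and $a=a_0+\tau q$, with $a_0\in C$ and $\tau=\sum_lt_l$. The diameter bound on $C$ gives $|a|\ge\tau|q|\sin\delta$. For two such elements,
$$\langle x,x'\rangle\ge-|a||a'|\cos\delta-\frac{R^2\tau\tau'}{n-1}\ge-\Big(\cos\delta+\frac{R^2}{(n-1)|q|^2\sin^2\delta}\Big)|x||x'|,$$
where we used $|a|\le|x|$ and $|a'|\le|x'|$.

(b) We have $|\arccos t-\pi/2+t|\le t^2$ on $[-1,1]$, and $\frac1n\sum_lY_l=q$. So the left side is at most
$$\frac1{n\rho}\sum_l\langle x,Y_l\rangle^2\le\frac1\rho\Big(|q|^2+\frac{R^2}{n-1}\Big).$$
Since $\rho\ge R$, the claim follows. ∎
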